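# A Short Proof of the Complexity Classification for Min-Max-Min Problems with Discrete Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-max-min robust optimization, $K$ feasible solutions are fixed in advance, and the cheapest is used after the costs become known. For discrete budgeted uncertainty, Goerigk, Kurtz and Poss determined the complexity of six classical problems in this model and showed that it admits no approximation in general.

We give a simpler proof of this classification. If only one cost may deviate, the items that the solutions *omit* form a schedule on $K$ identical machines. This single identity replaces all of the problem-specific partition reductions. It also shows that strong NP-hardness needs only the budget $\Gamma=1$, where the original proofs use $\Gamma=K-1$. Two small gadgets replace the disjoint paths theorems on which the shortest path results relied, so that only textbook NP-hard problems are used.

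## 1. Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem $\min_{x\in\mathcal X}c^\top x$. Suppose that each item $i\in[n]:=\{1,\dots,n\}$ has a nominal cost $\hat c_i$, which may rise by a deviation $d_i\ge0$. Allowing at most $\Gamma$ items to deviate gives the discrete budgeted uncertainty set of Bertsimas and Sim [BS03],
$$
\mathcal U^\Gamma=\Big\{c:\ c_i=\hat c_i+\delta_id_i,\ \ \delta\in\{0,1\}^n,\ \ \sum_{i\in[n]}\delta_i\le\Gamma\Big\}.
$$
In the model of Buchheim and Kurtz [BK17], one hedges against these scenarios with $K$ solutions by solving
$$
\min_{x^{(1)},\dots,x^{(K)}\in\mathcal X}\ \max_{c\in\mathcal U^\Gamma}\ \min_{k\in[K]}\ c^\top x^{(k)}. \tag{M$^3$}
$$
We call the inner max-min value the *cost* of the tuple $(x^{(1)},\dots,x^{(K)})$.

The model has been studied for explicit scenario lists in [BK18] and for continuous budgets in [CG21, TG26]. See [PKGH26] for the complexity of general $K$-adaptability. For the set $\mathcal U^\Gamma$, the main result of Goerigk, Kurtz and Poss [GKP19, Theorems 1–5] is the classification in Table 1 below, together with an inapproximability statement.

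Their proof gives separate partition reductions for the unconstrained, selection, spanning tree and assignment problems, first for $K=2$ and then for general $K$. Each uses the budget $\Gamma=K-1$ to force the $K$ solutions apart, and so depends on the structure of optimal tuples in the problem at hand. The two shortest path results are deduced from hardness theorems of Li, McCormick and Simchi-Levi [LMS90] and of Itai, Perl and Shiloach [IPS82].

In Section 2.1 we replace all the partition reductions by one. Its costs are those used in [GKP19] for the unconstrained problem. The new step is to keep $\Gamma=1$ for every $K$ and to look at the omitted items. These only have to cover the uncertain items, so nothing needs to be shown about disjointness or about optimal tuples. For shortest paths we retain the link to disjoint paths from [GKP19], but prove the required hardness directly. Section 2.2 gives a compact form of their dynamic program, valid for all fixed $K$ and $\Gamma$ at once, and Section 3 concludes. Appendix A, which the classification does not use, shortens the proof of the theorem behind their first heuristic.

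## 2. Complexity results

The unconstrained problem has $\mathcal X=\{0,1\}^n$, and the selection problem has $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$. The max-min-max knapsack problem takes the form (M³) after negating the profits. All data are integers and all graphs are undirected. As in [GKP19], *weakly* NP-hard means NP-hard and solvable in pseudo-polynomial time for fixed $K$ and $\Gamma$.

| Problem | $K\ge2$ fixed | $K$ input | Reference |
|---|---|---|---|
| Unconstrained | weakly NP-hard | strongly NP-hard | Theorems 2, 6 |
| Selection | weakly NP-hard | strongly NP-hard | Theorems 2, 6 |
| Knapsack | weakly NP-hard | strongly NP-hard | Theorems 2, 6 |
| Spanning tree | NP-hard | strongly NP-hard | Theorem 2 |
| Assignment | NP-hard | strongly NP-hard | Theorem 2 |
| Shortest path | strongly NP-hard | strongly NP-hard | Theorem 4 |

*Table 1: The classification of [GKP19]. The inapproximability statement is Theorem 5.*

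We rely only on the following facts from [GJ79].

* **Makespan scheduling.** Given positive integers $a_1,\dots,a_m$, write $a(J)=\sum_{i\in J}a_i$. Let $\mu_K$ be the least number such that $[m]$ can be covered by, or equivalently partitioned into, at most $K$ sets $J$ with $a(J)\le\mu_K$. Computing $\mu_K$ is NP-hard for each fixed $K\ge2$ (by partition) and strongly NP-hard if $K$ is part of the input (by 3-partition).
* **Vertex cover.** It is NP-hard to decide whether a cubic graph has a vertex cover of size at most $r$.
* **Three-dimensional matching.** Given disjoint $m$-element sets $U,V,W$ and $T\subseteq U\times V\times W$, it is NP-hard to decide whether $T$ contains $m$ pairwise disjoint triples.

### 2.1. NP-hard cases and inapproximability

For $x\in\mathcal X$ let $O(x)=\{i\in[m]:x_i=0\}$. We call the items $1,\dots,m$ *free* if every subset of $[m]$ equals $O(x)$ for some $x\in\mathcal X$. In Vapnik–Chervonenkis terminology, $\mathcal X$ shatters these items.

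**Lemma 1.** *Suppose that the items $1,\dots,m$ are free, and let $M=a([m])$. Set $\hat c_i=-a_i$ and $d_i=M$ for $i\in[m]$, set $\hat c_i=d_i=0$ for all other items, and let $\Gamma=1$. Then, for every $K$, the optimal value of (M³) is $\mu_K-M$.*

*Proof.* Add $M$ to the objective. A solution $x$ now pays $a(O(x))$, plus a penalty $M$ if it contains a deviating item of $[m]$. We show that the optimal value becomes $\mu_K$.

Take a cover $J_1,\dots,J_K$ of $[m]$ with all $a(J_k)\le\mu_K$, and choose solutions with $O(x^{(k)})=J_k$. Every item of $[m]$ is omitted by one of them. Hence in each scenario some solution pays at most $\mu_K$.

Conversely, suppose that a tuple costs less than $\mu_K$. When item $i\in[m]$ deviates, some $x^{(k)}$ pays less than $\mu_K\le M$, so $i\in O(x^{(k)})$ and $a(O(x^{(k)}))<\mu_K$. Thus the sets $O(x^{(k)})$ of weight less than $\mu_K$ cover $[m]$, contradicting the definition of $\mu_K$. ∎

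**Theorem 2.** *For the unconstrained, selection, knapsack, spanning tree and assignment problems, (M³) is NP-hard for every fixed $K\ge2$ and strongly NP-hard if $K$ is part of the input. Both statements hold for $\Gamma=1$.*

*Proof.* The numbers in Lemma 1 have absolute value at most $M$. It therefore suffices to exhibit instances of polynomial size with $m$ free items.

* *Unconstrained and knapsack:* take $m$ items, with unit weights and capacity $m$ for the knapsack.
* *Selection:* take any $m$ of $n=2m$ items, with $p=m$.
* *Spanning tree:* take one edge from each of $m$ triangles glued at a common node. A spanning tree omits one arbitrary edge of each triangle.
* *Assignment:* take one edge from each of $m$ node-disjoint 4-cycles in $K_{2m,2m}$. Each cycle has one perfect matching with that edge and one without. ∎

For selection, spanning tree and assignment, all feasible solutions have the same cardinality. Adding $M$ to every nominal cost therefore gives the same result with nonnegative costs.

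Theorem 2 also repairs the spanning tree case. In the graph used in the arXiv version of [GKP19], every spanning tree has nominal cost at least $M$, so the target value $M/2$ is never attained.

We turn to shortest paths. The next observation is the mechanism used in [GKP19].

**Observation 3.** *Let $\hat c\ge0$, $L\ge 0$, $\Gamma=K-1$, and $d_e=L+1$ for every edge $e$. A tuple of $K$ paths from $s$ to $t$ costs at most $L$ if and only if the paths are pairwise edge-disjoint and each has nominal length at most $L$.*

*Proof.* Any $K-1$ deviations miss one of $K$ disjoint paths. Conversely, a path with a deviating edge costs more than $L$. If one path is already longer than $L$, let one edge deviate on each of the others. If two paths share an edge, let this edge deviate, along with one edge on each of the other $K-2$ paths. In both cases all paths cost more than $L$. ∎

The next construction uses two crossing chains, in the manner of Even, Itai and Shamir [EIS76]. Confining one of two disjoint paths by means of lengths is also a known device; compare [ET98, GS13].

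**Theorem 4.** *For the shortest path problem, (M³) is strongly NP-hard for every fixed $K\ge2$.*

*Proof.* Let $H$ be a cubic graph with vertex set $[N]$, let $r\le N$, and put $L=4N+r$. We build a graph from two chains between $s$ and $t$.

*First chain.* For each edge $e=uv$ of $H$, take a hexagon and call two opposite nodes its *corners*. The corners are joined by two three-edge paths, whose middle edges are the *gates* $g_{u,e}$ and $g_{v,e}$. Connect $s$, the hexagons and $t$ in series by single edges, one at each corner. The edge at $s$ has length $L$. All other edges of this chain have length $0$.

*Second chain.* Add nodes $s_0,\dots,s_{N-1}$, put $s_N=t$, and add the edge $ss_0$ of length $0$. For each $v\in[N]$, link the three gates of $v$ into a path from $s_{v-1}$ to $s_v$, using four new edges of length $1$. Also add a *bypass* edge $s_{v-1}s_v$ of length $5$. An $s$–$t$ path in this chain is determined by the set $C\subseteq[N]$ that it bypasses, and its length is $4N+|C|$.

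We claim that there are two edge-disjoint $s$–$t$ paths of length at most $L$ if and only if $H$ has a vertex cover of size at most $r$.

Given such a cover $C$, let one path follow the second chain and bypass $C$. Let the other follow the first chain, using only gates of vertices in $C$. These paths are as required.

Conversely, take two such paths. Since $s$ has degree two, one of them, $P$, starts with the edge of length $L$. It then uses only edges of length $0$, so it stays in the first chain and passes every corner. Corners have degree three, so the other path $Q$ visits none of them. Every edge of the first chain other than a gate ends at a corner. Hence $Q$ lies in the second chain and bypasses a set $C$ with $|C|\le r$. For each edge $e$ of $H$, the path $P$ uses some gate $g_{v,e}$, which forces $v\in C$. Thus $C$ is a vertex cover.

Observation 3 now gives the theorem for $K=2$, since all numbers are $O(N)$. For larger $K$, add $K-2$ new, internally disjoint $s$–$t$ paths of length $L$. ∎

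The last reduction is a local replacement in the sense of [GJ79]. Each triple can always supply one path, and it can supply two by using up its three elements.

**Theorem 5.** *Unless $\mathrm P=\mathrm{NP}$, problem (M³) for $s$–$t$ paths with at most five edges has no polynomial-time approximation within any factor when $K$ is part of the input.*

*Proof.* Take an instance of three-dimensional matching. Start with the nodes $s$, $t$ and $U\cup V\cup W$, and the edges $su$, $sv$, $wt$ for all $u\in U$, $v\in V$, $w\in W$. For each triple $(u,v,w)\in T$, add two new nodes $p,q$, the edges $up$, $pq$, $qw$, $qt$, and two three-edge paths $s\rightsquigarrow p$ and $v\rightsquigarrow q$ with new inner nodes.

Every $s$–$t$ path visits a $q$-node. A feasible path must reach its first one within four edges, and so begins with $(s,u,p,q)$, $(s,v\rightsquigarrow q)$ or $(s\rightsquigarrow p,q)$. Hence there are exactly four feasible paths per triple:
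$$
P_1=(s,u,p,q,w,t),\quad P_2=(s,v\rightsquigarrow q,t),\quad P_3=(s\rightsquigarrow p,q,t),\quad P_4=(s,u,p,q,t).
$$
Each of them uses $pq$ or $qt$, and $P_3$ and $P_4$ use both. The only edge-disjoint pair is therefore $P_1,P_2$, and this pair occupies $su$, $sv$ and $wt$.

Put $K=|T|+m$. Among $K$ edge-disjoint feasible paths, at least $m$ triples contribute two paths, and these triples are pairwise disjoint. Conversely, given $m$ disjoint triples, we obtain $K$ edge-disjoint paths by taking $P_1,P_2$ for these triples and $P_3$ for all others.

Apply Observation 3 with $\hat c=0$ and $L=0$. The optimal value is $0$ if a matching exists, and at least $1$ otherwise. An approximation algorithm therefore returns edge-disjoint paths exactly when a matching exists, and disjointness can be checked in polynomial time. ∎

### 2.2. Dynamic programming for the knapsack problem

It remains to justify the word "weakly" in Table 1. We use the labeling method of [HS76, GKP19]. Sorting the items first lets one description cover all $K$ and $\Gamma$.

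**Theorem 6.** *For fixed $K$ and $\Gamma$, problem (M³) is solvable in pseudo-polynomial time for the knapsack, selection and unconstrained problems.*

*Proof.* In each case, the feasibility of $x$ depends only on $w^\top x$ for an integer vector $w\ge0$. Sort the items so that $d_1\ge\dots\ge d_n$. Choosing a tuple means choosing for each item $i$ its *type* $\{k:x^{(k)}_i=1\}\subseteq[K]$. Given types for the items $1,\dots,j$, let the *label* record, for each of the $2^K$ types, the total weight, the total nominal cost, and the first $\Gamma$ items of that type (all of them if there are fewer).

For $j=n$, the label determines the weight and nominal cost of each solution. It also determines the cost of the tuple. Indeed, if an unrecorded item deviates, then one of the $\Gamma$ recorded items of its type does not. Moving the deviation to that item makes no solution cheaper. So it suffices to try the constantly many scenarios in which only recorded items deviate.

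The label after item $j+1$ depends only on the label after item $j$ and the type of item $j+1$. We can thus generate all reachable labels item by item, keeping one choice of types for each, and return the best feasible one at the end. Each of the $n$ rounds has at most
$$
\Big[\big(1+\textstyle\sum_iw_i\big)\big(1+\sum_i|\hat c_i|\big)(n+1)^\Gamma\Big]^{2^K}
$$
labels. ∎

## 3. Conclusion

We have reproved the classification and the inapproximability result of [GKP19] from textbook problems alone. Five of the six rows of Table 1 have a common cause: with a single deviation, any $m$ free items encode makespan scheduling with $m$ jobs. To extend these hardness results to a further problem, one only has to construct instances of polynomial size with $m$ free items.

## Appendix A. Additional proofs

Theorem 9 of [GKP19], a variant of a result in [BS03], is proved there by linear programming duality and an analysis of the breakpoints of a piecewise linear function. Both steps can be avoided by writing down optimal multipliers.

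Let $\emptyset\ne B\subseteq I\subseteq[n]$ and $\Gamma\ge1$. In [GKP19], $B$ and $I$ are intervals. Call $D\subseteq I$ *admissible* if $|D|\le\Gamma$ and $D\cap B\neq\emptyset$, and let $\mathcal U'$ consist of the scenarios whose deviating set is admissible. With $(z)_+=\max\{z,0\}$, define
$$
g(x,\alpha,\beta)=\alpha\Gamma-\beta+\sum_{i\in B}(d_ix_i+\beta-\alpha)_++\sum_{i\in I\setminus B}(d_ix_i-\alpha)_+ .
$$
For fixed $\alpha,\beta$, this function is affine in binary $x$. Minimizing $\hat c^\top x+g(x,\alpha,\beta)$ over $\mathcal X$ is the deterministic problem in that theorem.

**Theorem 7.** *Let $R$ be the set of pairs $(\alpha,\beta)$ with $\alpha\in\{0\}\cup\{d_i:i\in I\}$ and $\beta\in\{0,\alpha\}\cup\{(\alpha-d_i)_+:i\in B\}$. For every $x\in\{0,1\}^n$,*
$$
\max_{c\in\mathcal U'}c^\top x=\hat c^\top x+\min_{(\alpha,\beta)\in R}g(x,\alpha,\beta).
$$
*Hence the min-max problem over $\mathcal U'$ reduces to one deterministic problem for each pair in $R$.*

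*Proof.* Put $y_i=d_ix_i$ and $y(D)=\sum_{i\in D}y_i$. For admissible $D$ and $\alpha,\beta\ge0$,
$$
y(D)\le y(D)+\alpha(\Gamma-|D|)+\beta(|D\cap B|-1)\le g(x,\alpha,\beta).
$$

To obtain equality, let $D$ consist of $\min\{\Gamma,|I|\}$ items of $I$ with the largest values $y_i$. Set $\alpha=\min_{i\in D}y_i$ if $|D|=\Gamma$, and $\alpha=0$ otherwise. Let $j\in B$ maximize $y_j$, and set $\beta=(\alpha-y_j)_+$. Then $(\alpha,\beta)\in R$.

For $i\in B$ we have $(y_i+\beta-\alpha)_+=(y_i-\alpha)_+$, because both sides vanish if $\beta>0$. Thus $g(x,\alpha,\beta)=y(D)-\beta$. If $j\in D$, then $\beta=0$ and $D$ is admissible. Otherwise, exchanging a smallest item of $D$ for $j$ gives an admissible set of value $y(D)-\beta$. ∎
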